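# SLICED MARGINAL PENALTIES: WHEN DO ONE-DIMENSIONAL PROJECTIONS SUFFICE FOR EXACTNESS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Wasserstein autoencoder recovers the optimal transport cost at a finite coefficient $\lambda$ if its marginal penalty dominates the 1-Wasserstein distance. We determine how far this guarantee extends to sliced Wasserstein penalties, which lack that property. We consider the quadratic cost, bounded data, decoders with bounded Lipschitz Jacobian, and a prior on a convex body in $\mathbb R^d$, $d\ge2$, whose density is bounded above and is bounded below on some ball. The sliced and max-sliced distances of order $p$ are exact, uniformly over data and decoders, if and only if $d=2$ and $p>2$. For the sliced distance we also find the worst-case gap. It is $\exp(-\Theta(\lambda^2))$ when $d=p=2$, and in the other inexact cases it has order $\lambda^{-2/\beta}$, where
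$$\beta=\max\Big\{\frac dp-1,\ \frac{d-3}2+\frac1p,\ \frac{d^2-2d-1}{2d}\Big\}.$$
The bounds match up to constants, except for a logarithmic factor at $p=2d/(d-1)$ and $p=\infty$. The lower bounds use only the identity decoder. The upper bounds follow from an $L^q$ estimate for the Radon transform of convex functions.

## 1 INTRODUCTION

The Wasserstein autoencoder (WAE; Tolstikhin et al., 2018) expresses an optimal transport (OT) cost as a reconstruction error under a constraint on the latent codes. Let $P=P_Z$ be a prior on $\mathcal Z\subset\mathbb R^d$, let $g:\mathcal Z\to\mathcal X$ be a decoder, and let $Q_Z$ be the law of the code that an encoder $Q_{Z|X}$ produces from $X\sim P_X$. For the quadratic cost,
$$W_c:=W_2^2(P_X,g_\sharp P)=\inf_{Q_{Z|X}:\,Q_Z=P}\mathbb E|X-g(Z)|^2.\tag{O}$$
Training uses the relaxation
$$V_\lambda:=\inf_{Q_{Z|X}}\big\{\mathbb E|X-g(Z)|^2+\lambda D(Q_Z,P)\big\}.\tag{P}$$

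Anonymous (2027) shows that, on bounded domains and for Lipschitz decoders, $V_\lambda=W_c$ above a finite threshold whenever
$$D(Q,P)\ge C\,W_1(Q,P)\quad\text{for all }Q\tag{1}$$
with some $C>0$. That work also shows that smooth $f$-divergences and squared MMD are inexact under an active constraint, because they grow sublinearly along mixtures $(1-\alpha)P+\alpha Q$.

The sliced Wasserstein distances $\mathrm{SW}_p$, brought to autoencoders by Kolouri et al. (2018), fall between these results. They grow at least linearly along mixtures, so the inexactness argument does not apply. They violate (1), so the exactness theorem does not apply either. They thus test whether (1) marks the true limit of exactness.

For smooth decoders the answer depends on the dimension (Table 1). In the plane, $\mathrm{SW}_p$ is exact for every $p>2$, so (1) is not necessary. From dimension three on, even the largest $W_\infty$ distance between projections fails to be uniformly exact. The gap then has three regimes, separated by $p=2$ and $p_*:=2d/(d-1)$.

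**Table 1:** Worst-case gap $W_c-V_\lambda$ for $D=\mathrm{SW}_p$ as $\lambda\to\infty$, under the assumptions of Section 3.1. The last column describes the Kantorovich potential that gives the lower bound.

| Dimension | Order | Gap | Potential |
|---|---|---|---|
| $d=2$ | $p>2$ | $0$ above a finite threshold | none |
| $d=2$ | $p=2$ | $\exp(-\Theta(\lambda^2))$ | one circular kink |
| $d\ge2$ | $1\le p\le2$, $p<d$ | $\Theta(\lambda^{-2p/(d-p)})$ | one flat kink |
| $d\ge3$ | $2\le p<p_*$ | $\Theta(\lambda^{-4p/((d-3)p+2)})$ | one spherical kink |
| $d\ge3$ | $p_*<p<\infty$ | $\Theta(\lambda^{-4d/(d^2-2d-1)})$ | many small spherical kinks |
| $d\ge3$ | $p\in\{p_*,\infty\}$ | as in the previous row, up to logarithms | many small spherical kinks |

## 2 BACKGROUND AND RELATED WORK

**Sliced distances.** Let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $Q^\theta$ be the law of $\theta\cdot Z$ for $Z\sim Q$. Set
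$$\mathrm{SW}_p(Q,P)=\Big(\int W_p^p(Q^\theta,P^\theta)\,d\theta\Big)^{1/p},\qquad \mathrm{MSW}_p(Q,P)=\sup_\theta W_p(Q^\theta,P^\theta),$$
and $\mathrm{SW}_\infty:=\mathrm{MSW}_\infty$. Both families increase with $p$ and vanish only at $Q=P$. Moreover, $\mathrm{SW}_p\le\mathrm{MSW}_p$.

**Related work.** Exactness of unsliced Wasserstein penalties is due to Patrini et al. (2020) and Anonymous (2027). The closest results on sliced distances are Hölder comparisons for arbitrary measures on a ball (Bobkov & Götze, 2024; Carlier et al., 2025; Niles-Weed & Shkrob, 2026). Zighem (2026) determines all the optimal exponents, and in particular shows that $W_1\lesssim\mathrm{SW}_p^{1/s}$ with $s=2+(d-2)/\min\{p,2\}$.

Since reconstruction is Lipschitz in $W_1$, these comparisons bound the gap by $O(\lambda^{-1/(d-1)})$ for $p=1$ and by $O(\lambda^{-2/d})$ for $p\ge2$. They never yield exactness. Under our assumptions on the prior and decoder, Table 1 improves the resulting rate for every $d$ and $p$. The order of the one-dimensional transport has no effect on Zighem's exponents, whereas here it decides exactness.

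Park & Slepčev (2023) show that $\mathrm{SW}_2$ is comparable to the $\dot H^{-(d+1)/2}$ norm near regular measures. Our inequalities (4) and (13) are $L^p$ counterparts of that comparison. Radon inversion is a standard way to decompose a function into ridge functions (Ongie et al., 2020). General Sobolev estimates for it lose derivatives away from $L^2$ (see He & Tian, 2026). We show that convex functions gain derivatives below $L^2$.

**Borrowed tools.** Convex potentials are used to improve on Lipschitz bounds in statistical OT (Chizat et al., 2020). Our smoothing is a logarithmic Laplace transform. Its self-concordance underlies the entropic barrier of Bubeck & Eldan (2015), and integrating its Hessian determinant is a device of Klartag (2006). Our count of ellipsoids is analogous to the count of caps by polar volume in Arya et al. (2020).

## 3 EXACT AND INEXACT SLICED PENALTIES

All statements concern population objectives and unrestricted encoders. Proofs are in Appendix A.

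### 3.1 Setting and Main Results

Throughout, $d\ge2$ and $\mathcal Z$ is a convex body. The prior has a bounded density that is at least $m>0$ on some ball. Translations and dilations affect only constants, so we take this ball to be $B_2$, where $B_r=B(0,r)$. Fix $R$ with $\mathcal Z\subset B_R$.

Fix also $K\ge\max\{1,\operatorname{diam}\mathcal Z\}$. An *instance* consists of a compact Euclidean set $\mathcal X$ of diameter at most $K$, any law $P_X$ on it, and a decoder for which $g$ and $Dg$ are $K$-Lipschitz. An *identity instance* has $\mathcal X=\mathcal Z$ and $g=\mathrm{id}$. Writing $J(Q):=W_2^2(P_X,g_\sharp Q)$, the worst-case gap is
$$\Gamma_D(\lambda):=\sup_{\text{instances}}(W_c-V_\lambda)=\sup_{\text{instances}}\ \sup_{Q\in\mathcal P(\mathcal Z)}\big\{J(P)-J(Q)-\lambda D(Q,P)\big\}.$$
We call $D$ *uniformly exact* if $\Gamma_D(\lambda)=0$ for some finite $\lambda$. For every larger coefficient, (O) and (P) then have the same minimizers, since $D(Q,P)>0$ for $Q\ne P$.

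Implied constants depend only on $d,p,\mathcal Z,P$ and $K$. Put $\beta=\max\{\beta_1,\beta_2,\beta_3\}$, where
$$\beta_1=\frac dp-1,\qquad\beta_2=\frac{d-3}2+\frac1p,\qquad\beta_3=\frac{d^2-2d-1}{2d}.$$
The maximum is $\beta_1$ for $p\le2$, $\beta_2$ for $2\le p\le p_*$, and $\beta_3$ for $p\ge p_*$. It is negative exactly when $d=2<p$, and zero exactly when $d=p=2$.

**Theorem 3.1 (Dichotomy).** *Let $1\le p\le\infty$ and $D\in\{\mathrm{SW}_p,\mathrm{MSW}_p\}$. Then $D$ violates (1) for every $C>0$, and $D$ is uniformly exact if and only if $d=2$ and $p>2$. In the inexact cases with $p<\infty$, a single identity instance, independent of $p$ and $\lambda$, has $V_\lambda<W_c$ for all $\lambda>0$.*

**Theorem 3.2 (Order of the gap).** *Let $D=\mathrm{SW}_p$ and $\lambda\ge2$.*

*(a) If $\beta>0$ and $p\notin\{p_*,\infty\}$, then $\Gamma_D(\lambda)\asymp\lambda^{-2/\beta}$.*

*(b) If $d=p=2$, then $e^{-C\lambda^2}\lesssim\Gamma_D(\lambda)\lesssim e^{-c\lambda^2}$ for constants $c,C>0$.*

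*(c) If $d\ge3$ and $p=p_*$, then $\lambda^{-2/\beta}\lesssim\Gamma_D(\lambda)\lesssim\lambda^{-2/\beta}(\log\lambda)^{2(1-1/p)/\beta}$.*

*(d) If $d\ge3$ and $p=\infty$, then $(\lambda\log\lambda)^{-2/\beta}\lesssim\Gamma_D(\lambda)\lesssim\lambda^{-2/\beta}$.*

### 3.2 Inexactness at Finite Coefficients

The lower bounds move mass within distance $h$ of a kink of the potential. This lowers the cost by order $h^2$ while changing the projections very little.

**Proposition 3.3 (Examples).** *Let $p<\infty$ and let $h>0$ be sufficiently small. For each of (a)–(d), there are an identity instance and a law $Q$ with $J(P)-J(Q)\gtrsim h^2$ and the stated property.*

*(a) $\mathrm{SW}_p(Q,P)\lesssim h^{2+\beta_1}$. Here $P_X$ has two atoms and does not depend on $h$ or $p$.*

*(b) $\mathrm{MSW}_p(Q,P)\lesssim h^{2+\beta_2}$. Here $P_X$ does not depend on $h$ or $p$.*

*(c) $\mathrm{SW}_p(Q,P)\lesssim h^{2+\beta_3}$.*

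*(d) $\mathrm{MSW}_\infty(Q,P)\lesssim h^{2+\beta_3}\log(1/h)$ and $W_1(Q,P)\gtrsim h^{2-1/d}$.*

*(e) If $d=2$, there is $c>0$ such that, for every integer $n\ge1$ and $0<a\le c4^{-n}$, the instance in (b) admits a law $Q$ with $J(P)-J(Q)\ge2an$ and $\mathrm{MSW}_2(Q,P)\lesssim a\sqrt n$.*

A flat kink is visible in few directions. A spherical kink is visible in every direction, but only near its tangent hyperplanes. Raising $p$ makes the penalty more sensitive to such concentrated signals. Many small spheres spread the signal over all hyperplanes, which is why the rate stops improving at $p_*$.

### 3.3 Exactness and Matching Upper Bounds

For $f\in C_c^\infty(\mathbb R^d)$ define the filtered Radon transform
$$\mathcal Tf(\theta,t)=\int_{\mathbb R}i\tau|\tau|^{d-1}\hat f(\tau\theta)e^{i\tau t}\,d\tau .$$
Norms of functions of $(\theta,t)$ are taken over $\mathbb S^{d-1}\times[-R,R]$. Fix a cutoff $\chi\in C_c^\infty(B_{R+2})$ equal to $1$ on $B_{R+1}$. Fix a radial probability density $\rho\in C_c^\infty(B_1)$, and let $\rho_h=h^{-d}\rho(\cdot/h)$. For $1\le p<\infty$ with conjugate exponent $q$, set
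$$N(h)=\begin{cases}1,&\beta<0,\\ \sqrt{\log(2/h)},&d=p=2,\\ h^{-\beta},&\beta>0,\ p\ne p_*,\\ h^{-\beta}(\log(2/h))^{1/q},&\beta>0,\ p=p_*.\end{cases}$$

**Theorem 3.4 (Radon regularity of convex functions).** *Let $1\le p<\infty$. For every convex 1-Lipschitz $u:\mathbb R^d\to\mathbb R$ with $u(0)=0$ and every dyadic $h\le1$,*
$$\|\mathcal T((\chi u)*\rho_h)\|_q\lesssim N(h).$$

The main case is $q<2$. There we split $u$ into a smoothed convex function and a remainder. The remainder is small in $H^1$. The smoothed part is a sum of bumps on ellipsoids, whose total contribution in $L^1$ is bounded by a Monge–Ampère mass.

**Proposition 3.5 (Reconstruction bound).** *Let $1\le p<\infty$. For every instance, every $Q\in\mathcal P(\mathcal Z)$ and every dyadic $h\le1$,*
$$J(P)-J(Q)\lesssim h^2+N(h)\,\mathrm{SW}_p(Q,P).\tag{2}$$

*Remark 3.6 (Smoothness of the decoder).* Planar exactness does not extend to all Lipschitz decoders. Take $P_X=\delta_0$ on the line and $g=\sqrt{1+\varphi}$, where $\varphi$ is 1-Lipschitz with minimum $0$. Then $J(Q)=1+\int\varphi\,dQ$. By Kantorovich–Rubinstein duality, a common exact coefficient for these decoders forces $\lambda D\ge W_1$.

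## 4 CONSEQUENCES FOR TRAINING

Implementations commonly use the squared distance $\mathrm{SW}_2^2$. Its worst-case gap closes more slowly than the $\Theta(1/\lambda)$ gap that Anonymous (2027) proves for the standard $f$-divergences.

**Corollary 4.1.** *For $D=\mathrm{SW}_2^2$ and $\lambda\ge2$, we have $\Gamma_D(\lambda)\asymp(\log\lambda)/\lambda$ if $d=2$, and $\Gamma_D(\lambda)\asymp\lambda^{-2/d}$ if $d\ge3$.*

The bounds also apply when the decoder is learned. Since $0\le W_c-V_\lambda\le\Gamma_D(\lambda)$ for every instance, a minimizer of $V_\lambda$ over any class of decoders allowed in Section 3.1 has excess OT cost at most $\Gamma_D(\lambda)$. This includes empirical data distributions. With $d=2$, $p>2$ and $D=\mathrm{SW}_p$, one coefficient therefore recovers the minimum-$W_2$ estimator at every sample size.

## 5 CONCLUSION

For the quadratic cost, smooth decoders and the priors of Section 3.1, a marginal penalty can be uniformly exact without dominating $W_1$. Among $\mathrm{SW}_p$ and $\mathrm{MSW}_p$ with $d\ge2$, this happens precisely in the plane with $p>2$. Elsewhere, three explicit examples determine the gap of $\mathrm{SW}_p$.

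The logarithmic factors at $p=p_*$ and $p=\infty$ remain unresolved. Our constants, including the planar threshold, are not explicit. The upper bounds do not cover unbounded priors or finitely many projection directions.

## REFERENCES

Anonymous. Exact and inexact marginal penalties: When does the Wasserstein autoencoder recover the Wasserstein distance? Under review at ICLR, 2027.

R. Arya, S. Arya, G. da Fonseca, and D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. In *SODA*, 2020.

S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

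L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. In *NeurIPS*, 2020.

J. He and Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

B. Klartag. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16, 2006.

S. Kolouri, P. Pope, C. Martin, and G. Rohde. Sliced-Wasserstein autoencoder: An embarrassingly simple generative model. arXiv:1804.01947, 2018.

J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. In *ICLR*, 2020.

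S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.

G. Patrini et al. Sinkhorn autoencoders. In *UAI*, 2020.

I. Tolstikhin, O. Bousquet, S. Gelly, and B. Schölkopf. Wasserstein auto-encoders. In *ICLR*, 2018.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

## A OMITTED PROOFS

### A.1 Proofs of Theorems 3.1 and 3.2

We deduce both theorems from Propositions 3.3 and 3.5, which are proved below.

**Theorem 3.1.** We have $\beta_3+1/d=(d-1)^2/(2d)>0$. Hence $\mathrm{MSW}_\infty/W_1\to0$ in Proposition 3.3(d), and (1) fails for every penalty considered.

If $d=2$ and $2<p<\infty$, letting $h\to0$ in (2) shows that $\mathrm{SW}_p$ is uniformly exact. So is every larger penalty, which covers $\mathrm{MSW}_p$ and $p=\infty$.

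For the converse, use the instance of Proposition 3.3(b). If $d\ge3$ and $p<\infty$, its gap is at least $ch^2-C\lambda h^{2+\beta_2}$, which is positive for small $h$ because $\beta_2>0$. If $d=2$ and $p\le2$, part (e) bounds its gap below by $a(2n-C\lambda\sqrt n)$, which is positive for large $n$. The case $d\ge3$, $p=\infty$ follows from part (d), since then $\beta_3>0$.

**Theorem 3.2.** For the upper bounds we may assume that $\lambda$ is large, since $\Gamma_D\le K^2$. By (2), $\Gamma_D(\lambda)\lesssim h^2$ whenever $CN(h)\le\lambda$. Taking the smallest such dyadic $h$ gives the upper bounds in (a)–(c). The upper bound in (d) follows from (a) and $\mathrm{SW}_\infty\ge\mathrm{SW}_{p_*+1}$.

For the lower bounds in (a) and (c), Proposition 3.3(a)–(c) gives $\Gamma_D(\lambda)\ge ch^2-C\lambda h^{2+\beta}$. Take $h=c'\lambda^{-1/\beta}$ with $c'$ small. For (d), use Proposition 3.3(d) with $h=c'(\lambda\log\lambda)^{-1/\beta}$. For (b), use Proposition 3.3(e) with $n=\lceil C^2\lambda^2\rceil$ and $a=c4^{-n}$. □

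### A.2 Proof of Proposition 3.3

**Two reductions.** Let $\sigma$ be supported in $B_1$, with $\int\sigma=0$ and $|\sigma|\le m$, and put $Q=P+\sigma\,dz$. Let $u$ be convex with $\nabla u\in\mathcal Z$ almost everywhere on $\mathcal Z$. Take the identity instance with $P_X=(\nabla u)_\sharp Q$. Young's inequality gives
$$|x-z|^2\ge\big(|x|^2-2u^*(x)\big)+\big(|z|^2-2u(z)\big),$$
with equality at $x=\nabla u(z)$. The inequality bounds $J(P)$ from below, and the equality bounds $J(Q)$ from above. Thus
$$J(P)-J(Q)\ge G:=\int(2u-|z|^2)\,\sigma\,dz.\tag{3}$$

Next put $C_\sigma(\theta,t)=\int_{\theta\cdot z>t}\sigma\,dz$, which vanishes for $|t|\ge1$. We claim that, for $1\le p\le\infty$,
$$W_p(Q^\theta,P^\theta)\lesssim\|C_\sigma(\theta,\cdot)\|_{L^p(\mathbb R)}.\tag{4}$$
The two projections agree outside $[-1,1]$. On $[-1,1]$ their densities are at least some $c>0$, because $P$ and $Q$ both have density at least $m$ on $B_2\setminus B_1$. Let $M$ be the increasing map of $[-1,1]$ that transports $P^\theta$ to $Q^\theta$ there, and let $F$ be the distribution function of $Q^\theta$. Then
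$$c|M(t)-t|\le|F(M(t))-F(t)|=|C_\sigma(\theta,t)|.$$
Since $P^\theta$ has a uniformly bounded density, (4) follows.

Fix $\eta\in C_c^\infty(-1,1)$ with
$$\int t^k\eta\,dt=0\quad(0\le k\le d+1),\qquad\int_0^1\eta\,dt=0,\qquad\int_0^1t\eta\,dt=1 .$$
It exists because $1,t,\dots,t^{d+1},\mathbf 1_{t>0},t_+$ are linearly independent. Let $h\le1/4$. The perturbations in (a)–(d) are bounded uniformly in $h$. Multiplying them by a fixed small constant, which we suppress, gives $|\sigma|\le m$.

**(a) A flat kink.** Write $z=(z_1,z')$ and $\theta=(\theta_1,\theta')$. Fix a smooth $\omega$ supported in $\{|z'|<1/2\}$ with integral $1$, and take
$$u(z)=(z_1)_+,\qquad\sigma(z)=\eta(z_1/h)\,\omega(z').$$
Then $G=2h^2$. Since $\sigma$ has zero mass on each side of $\{z_1=0\}$, the law $P_X=(\nabla u)_\sharp P$ is fixed and has two atoms.

Let $\ell=h+|\theta'|$. The function $C_\sigma(\theta,\cdot)$ is supported in $[-\ell,\ell]$, and Fourier inversion gives
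$$|C_\sigma(\theta,t)|\lesssim h\int|\hat\eta(h\tau\theta_1)|\,|\hat\omega(\tau\theta')|\,\frac{d\tau}{|\tau|}\lesssim h\,(h/\ell)^{d+2}.$$
For $|\theta'|\le h$, the last step uses $|\hat\omega|\lesssim1$ and $\int|\hat\eta(\tau)|\,d\tau/|\tau|<\infty$. For $|\theta'|>h$, it uses $|\hat\eta(\tau)|\lesssim|\tau|^{d+2}$ and the rapid decay of $\hat\omega$. The set $\{|\theta'|\le\alpha\}$ has measure $O(\alpha^{d-1})$. Summing over dyadic values of $\ell$ in (4) gives $\mathrm{SW}_p^p\lesssim h^{p+d}$, which is (a).

**(b) A spherical kink.** Take
$$u(z)=(|z|-\tfrac12)_+,\qquad\sigma_h(z)=\frac{\eta((|z|-\frac12)/h)}{|\mathbb S^{d-1}|\,|z|^{d-1}}.$$
Again $G=2h^2$. In polar coordinates, $\sigma_h$ has zero mass along each ray on each side of $\{|z|=1/2\}$. Hence $P_X=(\nabla u)_\sharp P$ is fixed.

Let $\Phi(a)$ be the measure of $\{\theta:\theta_1>a\}$. Then
$$C_{\sigma_h}(\theta,t)=\int\eta\big((r-\tfrac12)/h\big)\,\Phi(t/r)\,dr,$$
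which is odd in $t$ and vanishes for $t\ge1/2+h$. On $(-1,1)$, $\Phi'$ is a multiple of $(1-a^2)^{(d-3)/2}$. Thus $|\Phi^{(k)}(a)|\lesssim_k(1-a)^{(d-1)/2-k}$ for $0\le a<1$ and $k\ge0$.

For $t\ge1/2-2h$, the case $k=0$ gives $|C_{\sigma_h}|\lesssim h^{(d+1)/2}$. For $0\le t<1/2-2h$, subtract the Taylor polynomial of degree $d+1$ of $r\mapsto\Phi(t/r)$ at $r=1/2$. The vanishing moments give $|C_{\sigma_h}|\lesssim h^{d+3}(1/2-t)^{-(d+5)/2}$. Together,
$$|C_{\sigma_h}(\theta,t)|\lesssim h^{(d+1)/2}\Big(1+\frac{\big||t|-\frac12\big|}{h}\Big)^{-2}.\tag{5}$$
By (4), $\mathrm{MSW}_p\lesssim h^{(d+1)/2+1/p}=h^{2+\beta_2}$.

**(c) and (d) Many spherical kinks.** Put $s=h^{1/d}$ and $\delta=h/s$. Choose $n\asymp s^{-d}$ cubes of side $s$ in $B_{1/2}$, at mutual distances at least $2s$. Draw $z_j$ uniformly from the $j$th cube, independently over $j$.

Let $f_0$ be $(|z|-1/2)_+$ times a smooth cutoff that is supported in $B_1$ and equals $1$ on $B_{3/4}$. Then $D^2f_0\ge-CI$. Set
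$$u(z)=\frac{|z|^2}2+\kappa s^2\sum_jf_0\Big(\frac{z-z_j}s\Big),\qquad\sigma(z)=\sum_j\sigma_\delta\Big(\frac{z-z_j}s\Big).$$
The summands have disjoint supports, so $u$ is convex for a small fixed $\kappa>0$. Also $\nabla u(z)=z$ outside $B_1$ and $|\nabla u(z)-z|\le1$ inside it, so $\nabla u$ maps $\mathcal Z$ into $\mathcal Z$.

For every choice of centers, $G=2\kappa ns^{d+2}\delta^2\asymp h^2$. Since $2u-|z|^2$ is $O(s)$-Lipschitz, this also gives $W_1(Q,P)\gtrsim h^2/s=h^{2-1/d}$.

Rescaling (5) and using $s^d\delta^{(d+1)/2}=h^{2+\beta_3}$, we obtain
$$|C_\sigma(\theta,t)|\lesssim h^{2+\beta_3}\sum_jY_j,\qquad Y_j=\Big(1+\frac{\big||t-\theta\cdot z_j|-s/2\big|}{h}\Big)^{-2}.$$
For fixed $(\theta,t)$, the $Y_j$ are independent and lie in $[0,1]$. Integrating over the disjoint cubes gives $\sum_j\mathbb EY_j\lesssim s^{-d}h=1$. Hence
$$\mathbb E\exp\Big(\sum_jY_j\Big)\le\exp\Big((e-1)\sum_j\mathbb EY_j\Big)\lesssim1.$$
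By (4) and Fubini's theorem, $\mathbb E\,\mathrm{SW}_p^p\lesssim h^{p(2+\beta_3)}$. Some choice of centers therefore satisfies (c).

Each $Y_j$ changes by a bounded factor when $(\theta,t)$ moves by $h$. A union bound over an $h$-net of $\mathbb S^{d-1}\times[-1,1]$, of size $O(h^{-d})$, gives centers with $\sup_{\theta,\,|t|\le1}\sum_jY_j\lesssim\log(1/h)$. This proves (d).

**(e) One circle at many scales.** Let $d=2$, keep $u$ from (b), and take
$$\sigma=a\sum_{j=2}^{n+1}4^j\sigma_{2^{-j}}.$$
The condition $a\le c4^{-n}$ ensures $|\sigma|\le m$. The law $P_X$ is that of (b), and $G=2an$. By (5), $|C_\sigma|\lesssim a\sum_je_j$, where $e_j(t)=2^{j/2}(1+2^j||t|-\frac12|)^{-2}$. Since $\int e_je_k\,dt\lesssim2^{-|j-k|/2}$, (4) gives $\mathrm{MSW}_2\lesssim a\sqrt n$. □

### A.3 Proof of Theorem 3.4

Put $u_0(z)=\sqrt{1+|z|^2}-1$ and write $u=(u+u_0)-u_0$. By linearity, it suffices to treat convex 2-Lipschitz functions $u$ with $u(0)=0$ whose conjugate $u^*$ is finite on an open set.

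Let $f=\chi u$, $\psi_h=\rho_h-\rho_{2h}$, and $F_h=\mathcal T(f*\psi_h)$. We regard the radial function $\hat\psi:=\hat\psi_1$ as an even function on $\mathbb R$. It is Schwartz and is $O(\tau^2)$ at $0$. We use two consequences of Plancherel's theorem:
$$\|\mathcal Ta\|_2^2\lesssim\int|\xi|^{d+1}|\hat a(\xi)|^2d\xi,\qquad\|\check k\|_{L^1(\mathbb R)}\lesssim\|k\|_{L^2}^{1/2}\|k'\|_{L^2}^{1/2}.\tag{6}$$
The second is the Carlson–Beurling inequality.

**Step 1: bounds in $L^2$ and $L^\infty$.** The measure $D^2u$ is positive semidefinite, and the divergence theorem bounds its trace on any fixed ball. So $\nabla f$ is bounded and has bounded variation, which gives $\|\nabla f(\cdot+y)-\nabla f\|_{L^2}^2\lesssim|y|$. Apply Plancherel's theorem and average over $|y|\le1/T$. This yields
$$\int_{T\le|\xi|\le2T}|\xi|^{d+1}|\hat f|^2d\xi\lesssim T^{d-2}\qquad(T\ge1).$$
For $d=2$, summing over dyadic $T$ against $|\hat\rho(h\xi)|^2$ proves the theorem at $p=2$. For any $d$, summing against $|\hat\psi(h|\xi|)|^2$ gives the first bound in
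$$\|F_h\|_2\lesssim h^{1-d/2},\qquad\|F_h\|_\infty\lesssim h^{1-d}.\tag{7}$$
For the second, $F_h(\theta,\cdot)$ is obtained from the bounded function $t\mapsto\int_{\theta\cdot z=t}\theta\cdot\nabla f$ by the Fourier multiplier $2\pi|\tau|^{d-1}\hat\psi(h\tau)$. By (6), the kernel of this multiplier has $L^1$ norm $O(h^{1-d})$.

**Step 2: one ellipsoid.** Let $\mu(\tau)=-i\operatorname{sgn}(\tau)|\tau|^{d-2}\hat\psi(\tau)$ and
$$U_hb(\theta,t)=h^{2-d}\int\mu(h\tau)\,\hat b(\tau\theta)\,e^{i\tau t}d\tau .$$
Then $\mathcal T(a*\psi_h)=U_h(\Delta a)$ for $a\in C_c^\infty$.

Let $A$ be symmetric positive definite with least eigenvalue $r$. Let $b(z)=b_0(A^{-1}(z-z_0))$, where $b_0$ is supported in $B_1$ and $\|b_0\|_{C^{2d+1}}\lesssim1$. We claim that
$$\|U_hb\|_1\lesssim h\,r.\tag{8}$$

Fix $\theta$, and put $\ell=\max\{h,|A\theta|\}$ and $k(\tau)=\mu(h\tau)\hat b_0(\tau A\theta)$. We have
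$$|\mu(\tau)|+|\tau\mu'(\tau)|\lesssim\min\{|\tau|^d,|\tau|^{-d}\},\qquad|\hat b_0(\xi)|+|\xi||\nabla\hat b_0(\xi)|\lesssim(1+|\xi|)^{-2d}.$$
In both cases, $\ell=h$ and $\ell=|A\theta|$, it follows that
$$|k(\tau)|+|\tau k'(\tau)|\lesssim(h/\ell)^d\min\{|\ell\tau|^d,|\ell\tau|^{-d}\}.$$
By (6), $\|U_hb(\theta,\cdot)\|_{L^1(\mathbb R)}\lesssim h^2\ell^{-d}\det A$.

Computing the volume of an ellipsoid in polar coordinates gives $\int|A'\theta|^{-d}d\theta=1/\det A'$ for positive definite $A'$. Take $A'=(h^2I+A^2)^{1/2}$, so that $|A'\theta|\asymp\ell$. Then $\|U_hb\|_1\lesssim h^2\det A/\det A'\le hr$, proving (8).

**Step 3: smoothing.** For $0<\varepsilon\le1$ define
$$v(z)=\varepsilon\log\int e^{(z\cdot y-u^*(y))/\varepsilon}\,dy+\text{const},$$
with the constant chosen so that $u-v$ has mean zero on $B:=B_{R+3}$. The integral is finite and positive, since $u^*\ge0$ and its domain is bounded with nonempty interior.

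Let $Y$ have density proportional to the integrand. It is log-concave and satisfies $|Y|\le2$. Moreover, $\nabla v(z)=\mathbb EY$ and $\varepsilon D^2v(z)=\operatorname{Cov}Y$. In particular, $v$ is smooth, convex and 2-Lipschitz, and $|v|\lesssim1$ on $B$.

Where $u$ is differentiable, $y_0=\nabla u(z)$ is a mode of $Y$. The density of $Y$ is nonincreasing along rays from $y_0$, so the density of $(Y+y_0)/2$ is at most $2^d$ times that of $Y$. Therefore
$$\tfrac14|\nabla u-\nabla v|^2\le\mathbb E\big|\tfrac12(Y+y_0)-\mathbb EY\big|^2\le2^d\varepsilon\,\Delta v .$$
Since $\int_B\Delta v\lesssim1$, Poincaré's inequality gives $\|\nabla(\chi(u-v))\|_{L^2}^2\lesssim\varepsilon$. By (6),
$$\|\mathcal T((\chi(u-v))*\psi_h)\|_2^2\lesssim\varepsilon h^{1-d}.\tag{9}$$

**Step 4: the smoothed part in $L^1$.** Put $H=I+D^2v$ and $|\xi|_z^2=\xi^\top H(z)\xi/\varepsilon$, so that $|\xi|\le|\xi|_z$.

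For $k\ge2$, the derivative $D^kv(z)[\xi,\dots,\xi]$ is $\varepsilon^{1-k}$ times the $k$th cumulant of $\xi\cdot Y$. A real log-concave variable $W$ satisfies $\mathbb E|W-\mathbb EW|^k\le C_k(\operatorname{Var}W)^{k/2}$ (Borell, 1974), so its cumulants obey the same bound. By polarization,
$$|D^kv(z)[\xi_1,\dots,\xi_k]|\lesssim_k\varepsilon\prod_i|\xi_i|_z\qquad(k\ge2).\tag{10}$$

The case $k=3$ gives $\big|\frac d{dt}\log|\zeta|_{z+t\xi}\big|\lesssim|\xi|_{z+t\xi}$ for $\zeta\neq0$. Integrate this first with $\zeta=\xi$ and then with general $\zeta$. We find $c\in(0,1)$, depending only on $d$, such that
$$|z'-z|_z\le c\quad\Longrightarrow\quad\tfrac12H(z)\le H(z')\le2H(z).$$

A slowly varying family of norms of this kind admits an adapted partition of unity (Hörmander, 1990, Theorem 1.4.10). Precisely, there are ellipsoids $E_j=\{z:|z-z_j|_{z_j}<c\}$ of bounded overlap and functions $\chi_j\in C_c^\infty(E_j)$ with
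$$\sum_j\chi_j=1,\qquad|D^k\chi_j(z)[\xi_1,\dots,\xi_k]|\lesssim_k\prod_i|\xi_i|_z .$$
The constants do not depend on $u$ or $\varepsilon$. Keep only the ellipsoids that meet $\operatorname{supp}\chi$. They lie in $B$.

For the coordinate vectors, $\varepsilon\sum_i|e_i|_z^2=\operatorname{tr}H$. So (10) bounds the $k$th derivative of $\Delta v$ in directions $\xi_1,\dots,\xi_k$ by $C_k\|H\|\prod_i|\xi_i|_z$, for every $k\ge0$. The same bound holds on $B$ for $v$ and $\nabla v$, by (10), the bound $|v|+|\nabla v|\lesssim1$, and $\varepsilon|e_i|_z\le\|H\|$.

By Leibniz's rule, $\chi_j\Delta(\chi v)$ is therefore $\|H(z_j)\|$ times a function $b$ as in Step 2, with
$$A=(H(z_j)/\varepsilon)^{-1/2},\qquad r=(\varepsilon/\|H(z_j)\|)^{1/2}.$$
Now use (8), the volume estimate $|E_j|\asymp\varepsilon^{d/2}(\det H(z_j))^{-1/2}$, and bounded overlap:
$$\|\mathcal T((\chi v)*\psi_h)\|_1\lesssim h\sum_j\big(\varepsilon\|H(z_j)\|\big)^{1/2}\lesssim h\,\varepsilon^{(1-d)/2}\int_B\big(\|H\|\det H\big)^{1/2}dz .$$
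Since $H\ge I$, we have $\|H\|\le\det H$. The map $z\mapsto z+\nabla v(z)$ is injective, has Jacobian matrix $H$, and sends $B$ into $B_{R+5}$. Hence $\int_B\det H\lesssim1$, and
$$\|\mathcal T((\chi v)*\psi_h)\|_1\lesssim h\,\varepsilon^{(1-d)/2}.\tag{11}$$

**Step 5: interpolation.** By (9), (11) and Markov's inequality, for every $\alpha>0$ and $0<\varepsilon\le1$,
$$\big|\{|F_h|>\alpha\}\big|\lesssim\frac{h\,\varepsilon^{(1-d)/2}}{\alpha}+\frac{\varepsilon h^{1-d}}{\alpha^2}.$$
For $\varepsilon>1$ the same bound follows from (7). Choose $\varepsilon=(\alpha h^d)^{2/(d+1)}$, which makes the two terms equal. With $q_*=2d/(d+1)$, the conjugate of $p_*$, we get
$$\big|\{|F_h|>\alpha\}\big|\lesssim\big(h^{-\beta_3}/\alpha\big)^{q_*}.\tag{12}$$

There are four ranges.

- If $q\ge2$, then (7) and Hölder's inequality give $\|F_h\|_q\lesssim h^{1-d/p}=h^{-\beta_1}$.
- If $q_*<q<2$, integrate the distribution function. Use (12) for $\alpha\le h^{(1-d)/2}$, and the bound $h^{2-d}/\alpha^2$ from (7) for larger $\alpha$. This gives $\|F_h\|_q\lesssim h^{(1-d)/2+1/q}=h^{-\beta_2}$.
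- If $q<q_*$, then (12) gives $\|F_h\|_q\lesssim h^{-\beta_3}$, because the domain has finite measure.
- If $q=q_*$, integrate (12) between $h^{-\beta_3}$ and the maximum $Ch^{1-d}$ allowed by (7). This gives $\|F_h\|_q\lesssim h^{-\beta_3}(\log(2/h))^{1/q}$.

Finally, $\mathcal T(f*\rho_h)=\mathcal T(f*\rho_1)+\sum_{h'}F_{h'}$, where $h'$ runs over dyadic numbers in $[h,1)$. The first term is bounded. The sum is $O(1)$ in $L^q$ if $\beta<0$, and is $O(N(h))$ if $\beta>0$. The case $\beta=0$ was settled in Step 1. □

### A.4 Proof of Proposition 3.5

**Testing against ridge functions.** We first show that, for $f\in C_c^\infty(\mathbb R^d)$ and every $Q\in\mathcal P(\mathcal Z)$,
$$\Big|\int f\,d(Q-P)\Big|\lesssim\|\mathcal Tf\|_q\,\mathrm{SW}_p(Q,P).\tag{13}$$
Fourier inversion in polar coordinates gives $f(z)=c_d\int f_\theta(\theta\cdot z)\,d\theta$, where $f_\theta(t)=\int|\tau|^{d-1}\hat f(\tau\theta)e^{i\tau t}d\tau$. Note that $f_\theta'=\mathcal Tf(\theta,\cdot)$.

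Let $M_\theta$ be the uncentered Hardy–Littlewood maximal function of $f_\theta'\mathbf 1_{[-R,R]}$. For $t,t'\in[-R,R]$ we have $|f_\theta(t')-f_\theta(t)|\le|t'-t|\,M_\theta(t)$. Integrate against an optimal coupling with $t\sim P^\theta$ and $t'\sim Q^\theta$. Hölder's inequality gives
$$\Big|\int f_\theta\,d(Q^\theta-P^\theta)\Big|\le\|M_\theta\|_{L^q(P^\theta)}\,W_p(Q^\theta,P^\theta).$$
The density of $P^\theta$ is uniformly bounded, and the maximal operator is bounded on $L^q(\mathbb R)$ for $1<q\le\infty$. Hölder's inequality in $\theta$ now proves (13).

**A convex potential.** Put $c_x(z)=|x-g(z)|^2$. Its gradient is bounded by $2K^2$ and is $4K^2$-Lipschitz. Hence $2K^2|z|^2-c_x(z)$ is convex and $L$-Lipschitz on $\mathcal Z$, with $L=(4R+2)K^2$.

Kantorovich duality (Villani, 2009, Theorem 5.10) gives a continuous $a$ on $\mathcal X$ such that $\varphi(z)=\min_x\{c_x(z)-a(x)\}$ satisfies
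$$J(Q)\ge\int a\,dP_X+\int\varphi\,dQ$$
for every $Q$, with equality at $Q=P$. The function $u=2K^2|z|^2-\varphi$ is a maximum of convex $L$-Lipschitz functions on $\mathcal Z$. It extends to a convex $L$-Lipschitz function on $\mathbb R^d$ by $z\mapsto\min_{y\in\mathcal Z}\{u(y)+L|z-y|\}$. After adding a constant, $u(0)=0$ and
$$J(P)-J(Q)\le\int u\,d(Q-P)-2K^2\int|z|^2\,d(Q-P).$$
The last term is $O(\mathrm{SW}_1(Q,P))$, because $|z|^2=d\int(\theta\cdot z)^2d\theta$.

**Approximation from above.** Jensen's inequality gives $u\le u*\rho_h$. Thus
$$\int u\,d(Q-P)\le\int u*\rho_h\,d(Q-P)+\int(u*\rho_h-u)\,dP .$$
On $\mathcal Z$ we have $u*\rho_h=(\chi u)*\rho_h$. By (13) and Theorem 3.4, the first term is $O(N(h)\,\mathrm{SW}_p(Q,P))$.

For the second, Taylor's formula and the bound on the mass of $D^2u$ give
$$\int_{\mathcal Z}\big(u(z+y)+u(z-y)-2u(z)\big)\,dz\lesssim|y|^2\qquad(|y|\le1).$$
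The integrand is nonnegative, $\rho$ is even, and $P$ has a bounded density. So the second term is $O(h^2)$, and (2) follows. □

### A.5 Proof of Corollary 4.1

Take $p=2$ in (2), subtract $\lambda\,\mathrm{SW}_2^2$, and maximize over the value of $\mathrm{SW}_2$. This gives $\Gamma_D(\lambda)\lesssim h^2+N(h)^2/\lambda$. Here $N(h)^2=h^{2-d}$ for $d\ge3$ and $N(h)^2=\log(2/h)$ for $d=2$. A dyadic $h\asymp\lambda^{-1/d}$ yields both upper bounds.

For $d\ge3$, Proposition 3.3(a) gives $\Gamma_D(\lambda)\ge ch^2-C\lambda h^{d+2}$. Take $h=c'\lambda^{-1/d}$ with $c'$ small. For $d=2$, Proposition 3.3(e) gives $\Gamma_D(\lambda)\ge2an-C\lambda a^2n$. Take $n=\lceil\log_4\lambda\rceil$ and $a=c'/\lambda$ with $c'$ small. □
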